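\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\bh}{\boldsymbol{h}}
\newcommand{\bw}{\boldsymbol{w}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\mrt}{\mathrm{MRT}}
\newcommand{\NE}{\mathrm{NE}}

\begin{document}

\title{Least Core in $K$-User Multiple-Input Single-Output Interference Channels: Tight Worst-Case Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two links in a multiple-input single-output interference channel can always be coordinated to a point in the core, as Mochaourab and Jorswieck showed with a market model. We determine how much of this guarantee survives with more links. Rates are not transferable, and the links outside a deviating coalition play their dominant strategies. With three links and two antennas, the core can be empty even if all beamforming vectors are allowed. We therefore ask for the smallest $\epsilon$ such that, at some operating point, no coalition can give each of its members more than $\epsilon$ additional bits. For beamforming with single-user decoding and any $K\geq3$ links with at least two antennas, the worst-case value is $\frac12\log_2(1+\rho)$, where $\rho$ bounds the interference to noise ratio in Nash equilibrium. The error is below one bit and vanishes as $\rho$ grows. If all channel gains are bounded by SNR instead, the worst-case value is $\frac13\log_2(1+\mathrm{SNR})$ within three bits. Both upper bounds are attained by a power control rule which an arbitrator computes in $K$ rounds. If the operating point must dominate the Nash equilibrium, the worst-case value is exactly $\log_2(1+\rho)$, which the Nash equilibrium itself attains. Finally, when the number of links is unrestricted, the lower bound $\frac12\log_2(1+\rho)$ holds on the entire capacity region, so that no coding scheme avoids it.
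\end{abstract}

\section{Introduction}
$K$ links share one frequency band. Every transmitter has $N$ antennas and every receiver has one, so that the links form a multiple-input single-output (MISO) interference channel (IFC). A transmitter which acts alone uses maximum ratio transmission (MRT), and the resulting Nash equilibrium can be very inefficient \cite{Larsson2008}. A better operating point will last only if no group of links prefers to leave it and cooperate separately. The points with this property form the \emph{core}.

\subsection{Existence of Stable Operating Points}
In \cite{Mochaourab2012}, Mochaourab and Jorswieck treat the two-user MISO IFC as an exchange economy and show that its Walrasian equilibrium lies in the core. The case $K\geq3$ is left open, and the difficulty is attributed to the parametrization of the efficient beamforming vectors. The work closest to ours is the sequel \cite{Mochaourab2014}. It defines a coalitional game for $K$ links in which the links outside a coalition use MRT. It also studies the weak $\epsilon$-core \cite{Shapley1966}, where a coalition deviates only if each member gains more than $\epsilon$. Cooperation in \cite{Mochaourab2014} is confined to zero forcing (ZF) or Wiener filter precoding. For ZF, conditions for a nonempty $\epsilon$-core of a given channel are obtained by going through all coalitions. These conditions concern a single operating point and do not tell whether other beamforming vectors would be stable.

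Empty cores are known in other wireless games, in which the cooperating transmitters encode jointly \cite{Mathur2008,Yerramalli2012}. In economics, Shapley and Shubik \cite{Shapley1969} observed that the core can be empty when a coalition is able to pass a nuisance on to outsiders. Our examples rely on this effect.

Here we keep the game of \cite{Mochaourab2014} and admit all beamforming vectors. We show that the core can be empty for three links. Hence, no parametrization and no mechanism can extend the guarantee of \cite{Mochaourab2012} to this game. We then prove worst-case lower bounds on the smallest $\epsilon$ with a nonempty $\epsilon$-core. They are $\frac12\log_2(1+\rho)$ in terms of the interference to noise ratio (INR) $\rho$ in Nash equilibrium, and $\frac13\log_2(1+s)-3$ in terms of the signal to noise ratio (SNR) $s$. If the links may agree on arbitrary codes, the first bound still holds for odd $K$ with the factor $\frac{K-1}{2K}$ in place of $\frac12$.

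\subsection{Coordination to Achieve Approximate Stability}
The arbitrator in \cite{Mochaourab2012} announces prices, and no link ends below its Nash equilibrium rate. With three links, this last property is expensive. In the worst case, every operating point which has it is as unstable as the Nash equilibrium.

We give a mechanism which trades a loss of at most $\delta$ bits per link for stability. The arbitrator ranks the links by the interference they receive, and each transmitter scales its MRT vector accordingly. For $\delta\leq\frac12\log_2(1+\rho)$, the mechanism attains the optimal worst-case tradeoff $\epsilon+\delta=\log_2(1+\rho)$ within one bit, and the gap vanishes for large $\rho$. A variant which switches off some links matches the SNR bound within a constant. None of these guarantees depends on $K$ or $N$. To our knowledge, tight worst-case bounds for this game were not known before.

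\subsubsection*{Outline}
Section \ref{sec:prelim} defines the game. The lower bounds are stated in Section \ref{sec:lower}, and the matching mechanism in Section \ref{sec:upper}. Section \ref{sec:discussion} gives numerical values and describes the limits of the results, and Section \ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\subsubsection*{Notations}
We write $\log$ for the logarithm to base two and $\ln$ for the natural logarithm. Channel and beamforming vectors are boldface, $\|\cdot\|$ is the Euclidean norm, and $(\cdot)^H$ is the conjugate transpose. Differential entropy and mutual information are $h(\cdot)$ and $I(\cdot\,;\cdot)$.

\section{Preliminaries}\label{sec:prelim}
\subsection{System and Channel Model}
Let $\bh_{jk}\in\mathbb{C}^N$ be the channel from transmitter $j$ to receiver $k$, with $\bh_{kk}\neq\boldsymbol{0}$. Receiver $k$ observes
\begin{equation}\label{eq:signal}
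y_k=\sum\nolimits_{j}\bh_{jk}^H\bw_jx_j+z_k,
\end{equation}
where the symbols $x_j$ and the noise $z_k$ are independent $\mathcal{CN}(0,1)$, and $\|\bw_j\|^2\leq1$. The noise power is thus absorbed in the channels. The SNR of link $k$ is $s_k:=\|\bh_{kk}\|^2$.

\subsection{Rate Region and Noncooperative Operation}
With single-user decoding, link $k$ has the rate $R_k(\bw)=\log(1+\phi_k)$, where
\begin{equation}
\phi_k=\frac{|\bh_{kk}^H\bw_k|^2}{1+\sum_{j\neq k}|\bh_{jk}^H\bw_j|^2}
\end{equation}
is its signal to interference plus noise ratio (SINR). The rate tuples of all feasible $\bw=(\bw_1,\dots,\bw_K)$ form the compact region $\cR$.

The dominant strategy of link $k$ is $\bw_k^\mrt=\bh_{kk}/\|\bh_{kk}\|$. Put $a_{jk}:=|\bh_{jk}^H\bw_j^\mrt|^2$ for $j\neq k$, and $a_{kk}:=0$. The rates in Nash equilibrium are
\begin{equation}
R_k^\NE=\log\Big(1+\frac{s_k}{1+\sum_ja_{jk}}\Big).
\end{equation}
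We call $\max_k\sum_ja_{jk}$ the \emph{Nash INR} of the channel.

\subsection{Game in Coalitional Form}
A coalition is a nonempty set $\cS$ of links. As in \cite{Mochaourab2014}, we use the $\gamma$-model \cite{Hart1983}: when $\cS$ deviates, the other links act individually and therefore use MRT. For $\epsilon\geq0$, the coalition \emph{$\epsilon$-blocks} a rate tuple $\br$ if it has beamforming vectors $\bw'_\cS$ with
\begin{equation}
R_k(\bw'_\cS,\bw^\mrt_{-\cS})>r_k+\epsilon\quad\text{for all }k\in\cS.
\end{equation}
A tuple is \emph{$\epsilon$-stable} if no coalition $\epsilon$-blocks it. The $\epsilon$-stable tuples in $\cR$ form the \emph{$\epsilon$-core}. This is the weak $\epsilon$-core of \cite[Definition 1]{Mochaourab2014} with a common $\epsilon$, and for $\epsilon=0$ it is the core. The smallest $\epsilon$ with a nonempty $\epsilon$-core is the \emph{least core value}
\begin{equation}\label{eq:least}
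\epsilon^*=\min_{\bw}\max_{\cS,\bw'_\cS}\min_{k\in\cS}\big[R_k(\bw'_\cS,\bw^\mrt_{-\cS})-R_k(\bw)\big].
\end{equation}
For $K=2$, we always have $\epsilon^*=0$ \cite{Mochaourab2012}.

A tuple is \emph{$\delta$-rational} if $r_k\geq R_k^\NE-\delta$ for all $k$. Thus, the $0$-rational tuples are those which dominate the Nash equilibrium. Since single links are coalitions, every $\epsilon$-stable tuple is $\epsilon$-rational.

\section{Lower Bounds on the Least Core Value}\label{sec:lower}
\subsection{Three Links with Beamforming}
For $s,a,g,M>0$, consider the two-antenna channel
\begin{equation}\label{eq:three}
\begin{aligned}
\bh_{kk}&=(\sqrt s,0)^T,\quad k=1,2,3,\\
\bh_{12}=\bh_{21}&=(\sqrt a,\sqrt g)^T,\\
\bh_{13}=\bh_{23}&=(0,\sqrt M)^T,\qquad \bh_{31}=\bh_{32}=\boldsymbol{0}.
\end{aligned}
\end{equation}
Its Nash INR is $a$. Links $1$ and $2$ form a pair. If both use the ZF vector $(\sqrt g,-\sqrt a)^T/\sqrt{a+g}$, each of them has the SINR
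\begin{equation}\label{eq:zf}
sg/(a+g).
\end{equation}
Link $3$ is a bystander. It is free of interference in Nash equilibrium, but it is disturbed as soon as the pair uses its second antennas. The following lemma quantifies this conflict.

\begin{lemma}\label{lem:product}
In the channel \eqref{eq:three}, write $\bw_k=(u_k,v_k)^T$ and $\kappa:=\sqrt{g(|v_1|^2+|v_2|^2)}$. Then
\begin{equation}\label{eq:product}
\phi_3\leq\frac{s}{1+M\kappa^2/g},\qquad
\phi_1\phi_2\leq\frac{(1+\kappa)^4s^2}{(1+a)^2}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The first bound follows from $|u_3|\leq1$. For $k=1,2$, the triangle inequality in $\mathbb{C}^2$ gives
\begin{align*}
\sqrt{1+a|u_k|^2}&\leq\sqrt{1+|\sqrt a\,u_k+\sqrt g\,v_k|^2}+\kappa\\
&\leq(1+\kappa)\sqrt{1+|\sqrt a\,u_k+\sqrt g\,v_k|^2}.
\end{align*}
Hence, $\phi_1\leq(1+\kappa)^2s|u_1|^2/(1+a|u_2|^2)$, and the same holds with the indices exchanged. Multiply the two bounds and use $p/(1+ap)\leq1/(1+a)$ for $p\in[0,1]$.
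\end{IEEEproof}

To state the bounds, define
\begin{equation}
E(\rho,s):=\min\big\{\tfrac12\log(1+\rho),\ \tfrac13\log(1+s)\big\}.
\end{equation}

\begin{theorem}\label{thm:three}
The channels in \eqref{eq:three} have the following properties.
\begin{enumerate}
\item[(a)] For all $s,a,g,M>0$, the core is empty.
\item[(b)] Let $\epsilon,\delta\geq0$ and $\epsilon+\delta<\log(1+\rho)$. There is such a channel with Nash INR $\rho$ in which no tuple in $\cR$ is both $\delta$-rational and $\epsilon$-stable.
\item[(c)] Let $E(\rho,s)\geq3$. There is such a channel with Nash INR at most $\rho$, with $\|\bh_{jk}\|^2\leq s$ for all $j,k$, and with $\epsilon^*>E(\rho,s)-3$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix \ref{app:three}.
\end{IEEEproof}

With $\delta=\epsilon$, part (b) shows that the $\epsilon$-core can be empty for every $\epsilon<\frac12\log(1+\rho)$. The theorem extends to all $K\geq3$ and $N\geq2$ by adding links with zero cross channels and padding the channel vectors with zeros.

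The zeros in \eqref{eq:three} are not essential. All optimizations in \eqref{eq:least} run over fixed compact sets, so $\epsilon^*$ is continuous in the channels. By part (a), the core is therefore empty on an open set of channels. This set has positive probability under independent Rayleigh fading at any average SNR.

\subsection{Arbitrary Codes}
The links could try to restore stability by agreeing on time sharing, rate splitting or interference alignment. To cover all such schemes, we replace $\cR$ by the capacity region of the IFC. It is defined as usual, with independent messages, separate encoders and decoders, no feedback, unit average power, and vanishing error probability. Deviating coalitions are still limited to beamforming, which only strengthens a lower bound.

With codes, a link can be harmed far less than the power of the interference suggests, and Lemma \ref{lem:product} no longer applies. We instead let $m$ pairs share one bystander, and we arrange that each bit gained by a pair costs the bystander one bit.

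The bystander is link $0$. Links $1,\dots,2m$ are grouped into pairs, and $k'$ denotes the partner of $k$. For $t\geq2$, put $s=t^{6m+1}$, $M_k=t^{3k}$ and
\begin{equation}\label{eq:many}
\begin{aligned}
\bh_{kk}&=(\sqrt s,0)^T, && 0\leq k\leq2m,\\
\bh_{kk'}&=(\sqrt\rho,\sqrt t)^T, && 1\leq k\leq2m,\\
\bh_{k0}&=(0,\sqrt{M_k})^T, && 1\leq k\leq2m.
\end{aligned}
\end{equation}
All other channels are zero, and the Nash INR is $\rho$. The gains $M_k$ are far apart so that the interfering signals cannot be aligned at the bystander.

\begin{proposition}\label{prop:sum}
Fix $m\geq1$ and $\rho>0$. As $t\to\infty$, the sum capacity of the channel \eqref{eq:many} is at most
\begin{equation}\label{eq:sum}
(2m+1)\log s-2m\log(1+\rho)+o(1).
\end{equation}
\end{proposition}
\begin{IEEEproof}
See Appendix \ref{app:sum}.
\end{IEEEproof}

Up to $o(1)$, the bound \eqref{eq:sum} is the sum rate in Nash equilibrium. The network as a whole thus has almost nothing to gain, while each pair can gain almost $\log(1+\rho)$ bits per member by deviating.

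\begin{theorem}\label{thm:codes}
Let $K=2m+1\geq3$, and let $\epsilon,\delta\geq0$ satisfy
\begin{equation}\label{eq:codecond}
\epsilon+(1+1/m)\,\delta<\log(1+\rho).
\end{equation}
For large $t$, no tuple in the capacity region of \eqref{eq:many} is both $\delta$-rational and $\epsilon$-stable. In particular, if $\epsilon<\frac{K-1}{2K}\log(1+\rho)$, then for large $t$ the capacity region contains no $\epsilon$-stable tuple.
\end{theorem}
\begin{IEEEproof}
Let $\br$ be $\delta$-rational and $\epsilon$-stable. Then $r_0\geq\log s-\delta$. A pair obtains the SINR \eqref{eq:zf} with $a=\rho$ and $g=t$ by deviating. Hence, one of its members has a rate of at least $\log s-\epsilon-o(1)$. The other member has at least $\log s-\log(1+\rho)-\delta$. The sum rate is therefore at least
\[
(2m+1)\log s-m\log(1+\rho)-m\epsilon-(m+1)\delta-o(1).
\]
By \eqref{eq:codecond}, this exceeds \eqref{eq:sum} for large $t$. The last claim is the case $\delta=\epsilon$.
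\end{IEEEproof}

\section{Coordination Mechanism}\label{sec:upper}
\subsection{Ranking and Power Allocation}
A coalition fails to block as soon as one of its members is content. We rank the links and make each link content in all coalitions in which it has the lowest number. The $2^K-1$ stability conditions are then implied by $K$ conditions.

\begin{algorithm}[t]
\KwIn{interference powers $a_{jk}$ in Nash equilibrium}
$\mathcal{L}=$ set of all links\;
\For{$i=K,K-1,\dots,1$}{
choose $k\in\mathcal{L}$ with the largest $\sum_{j\in\mathcal{L}}a_{jk}$\;
give this link the number $i$, and let $b_i$ be this sum\;
remove the link from $\mathcal{L}$\;}
\KwOut{new link numbers and $b_1,\dots,b_K$}
\caption{Ranking of the links by the arbitrator.}\label{alg:rank}
\end{algorithm}

The ranking is given in Algorithm \ref{alg:rank}. It is a weighted and directed form of the deletion of a vertex of maximum degree, a classical method for finding independent sets \cite{Griggs1983}. The arbitrator needs no channel vectors. In each of the $K$ rounds, the remaining links transmit with MRT and report the interference power they measure.

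From now on we use the new link numbers. By construction,
\begin{equation}\label{eq:order}
b_k=\sum_{j\leq k}a_{jk},\qquad \sum_{j\leq i}a_{jk}\leq b_i\quad\text{for all }i\geq k.
\end{equation}
If $k$ is the lowest number in a coalition $\cS$, then links $1,\dots,k-1$ are outsiders and use MRT. Consequently, every deviation of $\cS$ satisfies
\begin{equation}\label{eq:ceiling}
R_k(\bw'_\cS,\bw^\mrt_{-\cS})\leq\bar R_k:=\log\Big(1+\frac{s_k}{1+b_k}\Big).
\end{equation}
A tuple with $r_k\geq\bar R_k-\epsilon$ for all $k$ is therefore $\epsilon$-stable.

For parameters $\tau\geq0$ and $c\in[1,\sqrt{1+\tau}]$, transmitter $k$ uses
\begin{equation}\label{eq:rule}
\bw_k=\sqrt{F(b_k)}\,\bw_k^\mrt,\quad
F(b):=\begin{cases}\frac{1+b/c}{1+b},&b\leq\tau,\\0,&b>\tau.\end{cases}
\end{equation}
The function $F$ is nonincreasing on $[0,\infty)$, and $1/c\leq F\leq1$ on $[0,\tau]$.

\begin{proposition}\label{prop:rule}
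Under \eqref{eq:rule}, every link with $b_k\leq\tau$ has $R_k\geq\bar R_k-\log\alpha$, where
\begin{equation}\label{eq:alpha}
\alpha:=1+\tau/c+(1-1/c)\ln(1+\tau).
\end{equation}
\end{proposition}
\begin{IEEEproof}
Note that $\alpha=1+\int_0^\infty F(b)\,db$. Fix $k$ and put $A_i:=\sum_{j\leq i}a_{jk}$. For $i>k$, \eqref{eq:order} gives $A_i\leq b_i$, and thus
\[
a_{ik}F(b_i)\leq(A_i-A_{i-1})F(A_i)\leq\int_{A_{i-1}}^{A_i}F(b)\,db.
\]
Summing over $i$, the links $i>k$ cause at most $\alpha-1$ interference at receiver $k$. The links $i<k$ cause at most $b_k$. Hence,
\[
\phi_k\geq\frac{s_k}{1+b_k}\cdot\frac{1+b_k/c}{\alpha+b_k}\geq\frac{s_k}{\alpha(1+b_k)},
\]
where the last step uses $\alpha\geq(1+\tau)/c\geq c$. Dividing an SINR by $\alpha\geq1$ lowers the rate by at most $\log\alpha$.
\end{IEEEproof}

\subsection{Stability of the Outcome}
The gap between our bounds is described by
\begin{equation}
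\Delta(\rho):=\log\Big(1+\frac{(\sqrt{1+\rho}-1)(1+\ln(1+\rho))}{1+\rho}\Big).
\end{equation}
It is $O(\ln\rho/\sqrt\rho)$ as $\rho\to\infty$. Moreover, $\Delta(\rho)<1$ for all $\rho\geq0$. Indeed, with $y=\sqrt{1+\rho}$ we have $2\ln y\leq y$, so the fraction is at most $(y^2-1)/y^2$.

\begin{theorem}\label{thm:upper}
Let $K$ and $N$ be arbitrary.
\begin{enumerate}
\item[(a)] Let the Nash INR be at most $\rho$, and let $0\leq\delta\leq\frac12\log(1+\rho)$. With $\tau=\rho$ and $c=2^\delta$, the outcome of \eqref{eq:rule} is $\delta$-rational and $\epsilon$-stable for $\epsilon=\log(1+\rho)-\delta+\Delta(\rho)$.
\item[(b)] Let $s_k\leq s$ for all $k$. With $c=(1+s)^{1/3}$ and $\tau=c^2-1$, the outcome of \eqref{eq:rule} is $\epsilon$-stable for $\epsilon=\frac13\log(1+s)+1$.
\end{enumerate}
In both cases, some Pareto optimal tuple in $\cR$ has the same properties.
\end{theorem}
\begin{IEEEproof}
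Rearranging \eqref{eq:alpha} and using $c\leq\sqrt{1+\tau}$, we obtain
\begin{equation}\label{eq:alphabound}
\frac{c\,\alpha}{1+\tau}=1+\frac{(c-1)(1+\ln(1+\tau))}{1+\tau}\leq2^{\Delta(\tau)}.
\end{equation}

In case (a), all links have $b_k\leq\tau$, so stability follows from Proposition \ref{prop:rule} and \eqref{eq:alphabound}. Every link transmits with power at least $2^{-\delta}$ and receives no more interference than in Nash equilibrium. This gives $\delta$-rationality.

In case (b), \eqref{eq:alphabound} gives $\alpha\leq2c$. Hence, the links with $b_k\leq\tau$ have $R_k\geq\bar R_k-\log(2c)$. The other links are switched off. They satisfy the same inequality, because $\bar R_k\leq\log(1+s/c^2)\leq\log(2c)$.

Finally, both properties are preserved when rates increase, and each tuple in the compact set $\cR$ is dominated by a Pareto optimal one.
\end{IEEEproof}

Combining Theorems \ref{thm:three} and \ref{thm:upper} yields the main result.

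\begin{corollary}\label{cor:main}
Fix $K\geq3$ and $N\geq2$. Over the channels with Nash INR at most $\rho$,
\begin{equation}\label{eq:sqrtlaw}
\tfrac12\log(1+\rho)\leq\sup\epsilon^*\leq\tfrac12\log(1+\rho)+\Delta(\rho).
\end{equation}
Over those channels which also have $\|\bh_{jk}\|^2\leq s$ for all $j,k$,
\begin{equation}\label{eq:cubelaw}
E(\rho,s)-3\leq\sup\epsilon^*\leq E(\rho,s)+1.
\end{equation}
\end{corollary}

If only the channel gains are bounded, we take $\rho$ large in \eqref{eq:cubelaw} and obtain $E=\frac13\log(1+s)$.

The outcome of \eqref{eq:rule} is equally stable against coalitions which use arbitrary codes, provided that the outsiders' symbols act as independent white Gaussian noise as in \eqref{eq:signal}. To see this, reveal the codewords of the other members to the receiver with the lowest number $k$. What remains is a Gaussian point-to-point channel with noise power at least $1+b_k$, so the bound $\bar R_k$ in \eqref{eq:ceiling} still applies. Together with Theorem \ref{thm:codes}, this shows that \eqref{eq:sqrtlaw} remains true with arbitrary codes when the supremum is also taken over $K$.

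\section{Discussion and Illustrations}\label{sec:discussion}
\begin{table}[t]
\centering
\caption{Smallest $\epsilon$ in bits that can be guaranteed for $K\geq3$ links.}\label{tbl:values}
\begin{tabular}{r|cc|c}
Nash INR & \multicolumn{2}{c|}{any tuple in $\cR$} & $0$-rational tuples\\
 & lower bound & upper bound & exact value\\\hline
10 dB & 1.73 & 2.51 & 3.46\\
20 dB & 3.33 & 3.92 & 6.66\\
30 dB & 4.98 & 5.30 & 9.97\\
40 dB & 6.64 & 6.78 & 13.29
\end{tabular}
\end{table}

Table \ref{tbl:values} evaluates \eqref{eq:sqrtlaw}. Its last column concerns outcomes which dominate the Nash equilibrium. These include the outcomes of voluntary trade from Nash equilibrium endowments, and bargaining solutions with the Nash equilibrium as the disagreement point. Each such outcome is $\log(1+\rho)$-stable, because $\log(1+s_k)-R_k^\NE\leq\log(1+\rho)$. By Theorem \ref{thm:three}(b) with $\delta=0$, no smaller value can be guaranteed. By Theorem \ref{thm:codes} with $m=1$, this is so even for three links with arbitrary codes. Insisting on dominance thus asymptotically doubles the worst-case incentive to deviate.

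The two exponents in $E(\rho,s)$ have a simple explanation. Reducing the power of one link of a pair by a factor $c$ costs this link $\log c$ bits. Its partner then remains about $\log(\rho/c)$ bits below the rate without interference. The two terms balance at $c=\sqrt\rho$. Alternatively, the link can be switched off, which costs it about $\log(s/\rho)$ bits. The worst channel makes both options equally costly, so that $\rho=s^{2/3}$ and $c=s^{1/3}$.

\subsection{Limits of the Results}
Our bounds are for the $\gamma$-model. Other assumptions on the outsiders lead to other games. The same is true of a rule which forbids a coalition to raise the interference at outsiders. In particular, we do not exclude market models for $K$ links. We show that their outcomes cannot always lie in the core considered here.

The lower bounds are worst-case statements, and the channel varies with $\rho$ and $s$. They are therefore consistent with the channel-dependent SNR thresholds for a nonempty core in \cite{Mochaourab2014}. Theorems \ref{thm:three}(b) and \ref{thm:codes} use gains much larger than $\rho$, whereas Theorem \ref{thm:three}(c) respects a given bound on all gains.

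Two questions about codes remain open. For fixed odd $K$, we only know that the factor in front of $\log(1+\rho)$ lies between $\frac{K-1}{2K}$ and $\frac12$. Also, the lower bound in \eqref{eq:cubelaw} is proven for $\cR$ only, and not for the capacity region.

\section{Conclusions}\label{sec:conclusion}
In the $\gamma$-model, a nonempty core is guaranteed for two MISO links but not for three. From three links on, the worst-case least core value with beamforming is, within a constant, the smaller of half the INR and a third of the SNR on a logarithmic scale. Power control along the MRT directions attains this value. The INR bound is asymptotically exact, and no coding scheme improves it uniformly in the number of links.

\appendices
\section{Proof of Theorem \ref{thm:three}}\label{app:three}
The SINRs in Nash equilibrium are $s/(1+a)$ for links $1$ and $2$, and $s$ for link $3$.

\emph{Part (a).} A tuple in the core is $0$-rational. Thus $\phi_3\geq s$, and \eqref{eq:product} forces $\kappa=0$. Since $\phi_1,\phi_2\geq s/(1+a)$, the product bound then gives $\phi_1=\phi_2=s/(1+a)$. Now let both links of the pair use $(\cos\theta,-\sin\theta)^T$. Each of them has the SINR
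\[
\frac{s\cos^2\theta}{1+(\sqrt a\cos\theta-\sqrt g\sin\theta)^2}.
\]
At $\theta=0$, this equals $s/(1+a)$ and has the derivative $2s\sqrt{ag}/(1+a)^2>0$. Hence, the pair blocks, which is a contradiction.

For the other two parts, suppose that a tuple in $\cR$ is $\delta$-rational and $\epsilon$-stable. The deviation \eqref{eq:zf} gives at least one member of the pair a gain of at most $\epsilon$. By symmetry, let this be link $1$. Then
\begin{equation}\label{eq:needs}
\begin{gathered}
\phi_1\geq\frac{2^{-\epsilon}sg}{a+g}-1,\qquad
\phi_2\geq\frac{2^{-\delta}s}{1+a}-1,\\
\phi_3\geq2^{-\delta}s-1.
\end{gathered}
\end{equation}
Whenever $\phi_3>0$, the first bound in \eqref{eq:product} also gives
\begin{equation}\label{eq:kappa}
\kappa^2\leq gs/(M\phi_3).
\end{equation}

\emph{Part (b).} Choose $a=\rho$ and $(g,M,s)=(t,t^2,t^3)$. Suppose that such a tuple exists for arbitrarily large $t$. By \eqref{eq:needs} and \eqref{eq:kappa}, we have $\kappa^2=O(1/t)$. Then \eqref{eq:needs} and \eqref{eq:product} imply
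\[
\frac{2^{-\epsilon-\delta}}{1+\rho}-o(1)\leq\frac{\phi_1\phi_2}{s^2}\leq\frac{1}{(1+\rho)^2}+o(1).
\]
Letting $t\to\infty$ gives $\epsilon+\delta\geq\log(1+\rho)$, contrary to the assumption.

\emph{Part (c).} Put $x:=2^{E(\rho,s)}\geq8$, so that $x^2\leq1+\rho$ and $x^3\leq1+s$. Choose $a=g=x^2-1$ and $M=s$. The Nash INR is at most $\rho$. All squared channel norms are at most $s$, since $2(x^2-1)\leq x^3-1$.

Suppose that the $\epsilon$-core is nonempty for $2^\epsilon=\beta:=x/8$. Then \eqref{eq:needs} holds with $\delta=\epsilon$. Since $s\geq x^3/4=2\beta x^2\geq4\beta$, it yields
\[
\phi_1\geq\frac{s}{4\beta},\qquad\phi_2\geq\frac{s}{2\beta x^2},\qquad\phi_3\geq\frac{s}{2\beta}.
\]
From \eqref{eq:kappa},
\[
\kappa^2\leq\frac{2\beta(x^2-1)}{s}\leq\frac{x(x^2-1)}{4(x^3-1)}\leq\frac14.
\]
The product bound in \eqref{eq:product} now gives $s^2/(8\beta^2x^2)\leq(3/2)^4s^2/x^4$, that is, $x^2\leq40.5\,\beta^2$. This contradicts $x^2=64\beta^2$.

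\section{Proof of Proposition \ref{prop:sum}}\label{app:sum}
We use two facts about random vectors in $\mathbb{C}^n$. The first is the entropy power inequality \cite[Chapter 17]{Cover2006}: for independent $A$ and $B$ with densities and finite variances,
\begin{equation}\label{eq:epi}
2^{h(A+B)/n}\geq2^{h(A)/n}+2^{h(B)/n}.
\end{equation}
Its use in outer bounds for the IFC is standard, see for instance \cite{Costa1985}. For the second fact, let $A$, $W$ and $Z$ be independent with finite variances, where $Z\sim\mathcal{CN}(0,T\boldsymbol{I})$ and $\mathbb{E}\|W-\mathbb{E}W\|^2\leq nP$. Then
\begin{equation}\label{eq:smooth}
0\leq h(A+W+Z)-h(A+Z)\leq n\log(1+P/T).
\end{equation}
Indeed, the difference equals $I(W;A+W+Z)$, which is at most $I(W;W+Z)$ by data processing.

Fix a code of block length $n$. Let $X_k=(U_k,V_k)$ be the codeword of transmitter $k$, where $U_k,V_k\in\mathbb{C}^n$ are the signals on its two antennas. The $X_k$ are independent, and $\mathbb{E}\|U_k\|^2+\mathbb{E}\|V_k\|^2\leq n$. For $1\leq k\leq2m$, put
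\begin{align*}
B_k&:=\sqrt\rho\,U_k+\sqrt t\,V_k+Z_{k'},\\
W_k&:=W_{k-1}+\sqrt{M_k}\,V_k,\qquad W_0:=Z_0,
\end{align*}
where $Z_j$ is the noise at receiver $j$. The received signals are
\[
Y_0=\sqrt s\,U_0+W_{2m},\qquad Y_k=\sqrt s\,U_k+B_{k'}.
\]
Let $Z'_k$ and $Z''_k$ be further independent $\mathcal{CN}(0,\boldsymbol{I})$ vectors. Define the smoothed signals
\[
\tilde V_k:=V_k+Z'_k/t,\qquad\tilde U_k:=U_k+tZ''_k/\sqrt s,
\]
and define $\lambda_k$ and $p_k$ by
\[
n\lambda_k=I(V_k;\tilde V_k),\qquad n\log(\pi e\,p_k)=h(\tilde U_k).
\]
The Gaussian distribution maximizes entropy for a given variance, so $0<p_k\leq1+t^2/s$. Below, each $o(1)$ stands for a function of $(t,m,\rho)$ which vanishes as $t\to\infty$. It depends neither on $n$ nor on the code.

\emph{Step 1: the bystander.} By data processing,
\begin{align*}
&h(W_k)-h(W_{k-1})=I(V_k;W_k)\\
&\quad\geq I(V_k;\sqrt{M_k}\tilde V_k+W_{k-1})\\
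&\quad=h(\sqrt{M_k}\tilde V_k+W_{k-1})-h(\sqrt{M_k}Z'_k/t+W_{k-1}).
\end{align*}
The first entropy is at least $h(\sqrt{M_k}\tilde V_k)$. To bound the second, apply \eqref{eq:smooth} with $A=0$, $T=M_k/t^2=t^{3k-2}$ and $P=1+\sum_{j<k}M_j\leq2t^{3k-3}$. This gives
\[
h(W_k)-h(W_{k-1})\geq n\lambda_k-n\log(1+2/t).
\]
We sum over $k$ and use $h(W_0)=n\log(\pi e)$. Moreover, $h(Y_0)\leq n\log(\pi e(s+2t^{6m}))$, and $I(X_0;Y_0)=h(Y_0)-h(W_{2m})$. Therefore,
\begin{equation}\label{eq:step1}
\frac1nI(X_0;Y_0)\leq\log s-\sum_{k=1}^{2m}\lambda_k+o(1).
\end{equation}

\emph{Step 2: the received signals in a pair.} By the Cauchy--Schwarz inequality, $\mathbb{E}\|B_{k'}\|^2\leq n(1+\rho+t)$. We have $h(Y_k)\leq h(Y_k+tZ''_k)$. Applying \eqref{eq:smooth} with $A=\sqrt sU_k$, $W=B_{k'}$ and $T=t^2$ gives
\begin{equation}\label{eq:step2}
\begin{aligned}
\frac1nh(Y_k)&\leq\frac1nh(\sqrt s\,\tilde U_k)+\log\Big(1+\frac{1+\rho+t}{t^2}\Big)\\
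&=\log(\pi e\,sp_k)+o(1).
\end{aligned}
\end{equation}

\emph{Step 3: the interference in a pair.} Put
\[
D_k:=B_k-\sqrt t\,\tilde V_k=\sqrt\rho\,U_k+Z_{k'}-Z'_k/\sqrt t.
\]
Given $X_k$, the vectors $B_k$ and $\tilde V_k$ are independent. Also, $I(X_k;\tilde V_k)=n\lambda_k$. Hence,
\[
I(X_k;B_k)+n\lambda_k\geq I(X_k;B_k,\tilde V_k)\geq I(X_k;D_k).
\]
The noise in $D_k$ has variance $1+1/t$ per component. Thus, $D_k$ is distributed as $\sqrt\rho\,\tilde U_k$ plus independent white Gaussian noise of variance $1+1/t-\rho t^2/s$. This variance is at least one for large $t$, and \eqref{eq:epi} gives $h(D_k)\geq n\log(\pi e(1+\rho p_k))$. It follows that
\[
I(X_k;D_k)\geq n\log(1+\rho p_k)-n\log(1+1/t).
\]
Since $h(B_k)=I(X_k;B_k)+n\log(\pi e)$, we obtain
\begin{equation}\label{eq:step3}
\frac1nh(B_k)\geq\log(\pi e(1+\rho p_k))-\lambda_k-o(1).
\end{equation}

\emph{Step 4: summation.} For $k\geq1$, we have $I(X_k;Y_k)=h(Y_k)-h(B_{k'})$. When we combine \eqref{eq:step1}, \eqref{eq:step2} and \eqref{eq:step3}, the terms $\lambda_k$ cancel, and
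\[
\frac1n\sum_{k=0}^{2m}I(X_k;Y_k)\leq\log s+\sum_{k=1}^{2m}\log\frac{sp_k}{1+\rho p_k}+o(1).
\]
The function $p/(1+\rho p)$ is increasing, and $p_k\leq1+t^2/s$. So $p_k/(1+\rho p_k)\leq(1+t^2/s)/(1+\rho)$, and the right-hand side is at most \eqref{eq:sum}. For each fixed large $t$, Fano's inequality with $n\to\infty$ turns this into a bound on the sum capacity.

\begin{thebibliography}{11}
\bibitem{Larsson2008} E.~G. Larsson and E.~A. Jorswieck, ``Competition versus cooperation on the MISO interference channel,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~26, no.~7, 2008.
\bibitem{Mochaourab2012} R.~Mochaourab and E.~Jorswieck, ``Exchange economy in two-user multiple-input single-output interference channels,'' arXiv:1110.2872, 2011.
\bibitem{Mochaourab2014} R.~Mochaourab and E.~Jorswieck, ``Coalitional games in MISO interference channels: Epsilon-core and coalition structure stable set,'' arXiv:1402.5265, 2014.
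\bibitem{Shapley1966} L.~S. Shapley and M.~Shubik, ``Quasi-cores in a monetary economy with nonconvex preferences,'' \emph{Econometrica}, vol.~34, no.~4, 1966.
\bibitem{Mathur2008} S.~Mathur, L.~Sankar, and N.~B. Mandayam, ``Coalitions in cooperative wireless networks,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~26, no.~7, 2008.
\bibitem{Yerramalli2012} S.~Yerramalli, R.~Jain, and U.~Mitra, ``Coalitional games for transmitter cooperation in MIMO multiple access channels,'' arXiv:1206.3350, 2012.
\bibitem{Shapley1969} L.~S. Shapley and M.~Shubik, ``On the core of an economic system with externalities,'' \emph{Amer. Econ. Rev.}, vol.~59, no.~4, 1969.
\bibitem{Hart1983} S.~Hart and M.~Kurz, ``Endogenous formation of coalitions,'' \emph{Econometrica}, vol.~51, no.~4, 1983.
\bibitem{Griggs1983} J.~R. Griggs, ``Lower bounds on the independence number in terms of the degrees,'' \emph{J. Combin. Theory Ser. B}, vol.~34, no.~1, 1983.
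\bibitem{Cover2006} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.
\bibitem{Costa1985} M.~H.~M. Costa, ``On the Gaussian interference channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~31, no.~5, 1985.
\end{thebibliography}
\end{document}
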